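# Information Communities in Any Dimension: Covering Nash Equilibria for Non-Uniform Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Marbach's model of information networks, in which agents form communities to produce and consume content. A Nash equilibrium that includes every agent was known to exist when interests are uniformly distributed on a circle. We show that one exists on every closed connected Riemannian manifold and every smooth convex body, in any dimension, for every positive Lipschitz density shared by producers and consumers. This holds for every processing cost below the value of a perfectly matched item, under local smoothness and strict concavity assumptions on interests and abilities. For every large $K$ we obtain an exact equilibrium with $K$ communities, of vanishing diameter and asymptotically equal size. Without smoothness or concavity, we prove existence on every compact connected metric space with a common population of full support, for almost every such cost. In both results communities may overlap.

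## 1 Introduction

Communities are basic building blocks of social networks. A first question for any model of communities is whether it admits a self-enforcing arrangement that leaves nobody out. We consider this question for the model of *information networks* introduced by Marbach [6].

In that model, content types are points of a metric space, and each agent has a center of interest in this space. An agent prefers to read content near its center, and is also better at producing such content. Reading an item has a cost. Agents divide their effort among communities, and stay out if every community offers negative utility.

The main result of [6] (Propositions 1 and 2 there) is that a *covering* Nash equilibrium, one in which all agents take part, exists when the content space is a circle and the population is uniform. The proof cuts the circle into short intervals of equal length, so that an agent on a border is indifferent by symmetry. The conclusions of [6] identify the one-dimensional space and the uniform population as limitations, and leave more general settings open.

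Without symmetry there is no evident candidate for an equilibrium. Utilities grow with the size of a community, so a slightly larger community draws agents away from its neighbors. Every border also has to be balanced twice, once for consumers and once for producers. Maximizing total utility gives an equilibrium, but does not control who is excluded from it. We therefore look for saddle points of the total utility.

Our contributions are the following. In both, producers and consumers have the same distribution, and the cost is below the value of a perfectly matched item.

1. On closed connected manifolds and smooth convex bodies with a positive Lipschitz density, a covering equilibrium exists for every such cost and every large number of communities. We need the smoothness and concavity conditions of [6] only near distance zero. All communities are small, and all agents obtain nearly the same positive utility.
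2. On an arbitrary compact connected metric space with a population of full support, a covering equilibrium exists for almost every such cost. Interest and ability need only be continuous, non-increasing in the distance, and uniquely maximized at zero.

Section 2 reviews related work. Sections 3–5 describe the model, and Section 6 states the results. The proofs are in the appendices.

## 2 Related Work

The earlier existence results for this model that we know of all concern a uniformly populated circle. Carrington and Marbach [2] characterize evenly spaced equilibria for a piecewise linear interest function and constant ability, including equilibria that exclude some agents. Li, Carrington and Marbach [5] study the stability of these equilibria. Constant ability lies outside both our assumptions and those of [6]. Marbach [7] obtains approximate equilibria for a finite, evenly spaced population.

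Non-uniform populations have been treated in the theory of jurisdiction formation, by Musatov, Savvateev and Weber [8] in one dimension and by Savvateev, Sorokin and Weber [12] in several. The latter obtain an equilibrium with any prescribed number of non-empty communities. They assume that payoffs depend on finitely many community characteristics, that indifferent agents always form a null set, and that costs diverge as a community shrinks. The present model does not satisfy these assumptions. Their theorem also gives no guarantee that agents prefer their community to staying out.

Our proofs use several known ideas. The total utility, computed in [6], is a potential in the sense of Sandholm [11]. Our min-max scheme follows the saddle point theorem of Rabinowitz [10]. Differentiating a min-max value with respect to a parameter is the monotonicity trick of Struwe [13]; see also Jeanjean [4]. Appendix B.4 uses a variation of the domain, as in Pohozaev-type identities. The uniqueness of a producer's content type is proved by concavity, as in [6].

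## 3 Content Production and Consumption

Content types are points of a metric space $(\mathcal M,d)$, and agents are identified with their centers of interest. An item of type $x$ interests consumer $y$ with probability $f(d(x,y))$. When made by producer $z$, it is relevant with probability $g(d(x,z))$.

### 3.1 Assumptions on the Functions $f$ and $g$

**Assumption 1.** The functions $f,g:[0,\infty)\to[0,1]$ are continuous and non-increasing, with $f(r)<f(0)$ and $g(r)<g(0)$ for $r>0$.

**Assumption 2.** The functions $f$ and $g$ are twice continuously differentiable on an interval $[0,r]$ with $r>0$, and $f''(0)<0$, $g'(0)=0$, $g''(0)<0$.

Both follow from Assumption 1 of [6] when, as in the proofs there, $g$ is continuous and its strict concavity is read as $g''<0$.

### 3.2 Content Space and Agent Population

Consumers and producers are both distributed according to a Borel probability measure $\mu$ on $\mathcal M$.

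**Assumption 3.** The space $\mathcal M$ is compact and connected, and $\mu$ has full support.

**Assumption 4.** The space $\mathcal M$ is either a smooth closed Riemannian manifold of dimension $n\ge1$ with its geodesic distance, or a convex body in $\mathbb R^n$ with smooth boundary and the Euclidean distance. The measure $\mu$ has a strictly positive Lipschitz density $\rho$.

The setting of [6] is the circle with constant $\rho$.

## 4 Information Communities

Reading an item costs $c$. The expected net value to consumer $y$ of an item of type $x$ made by producer $z$ is
$$w(x,y,z)=f(d(x,y))\,g(d(x,z))-c.$$
Its maximum is $\kappa=f(0)g(0)-c$. As in [6] we take $0<c<f(0)g(0)$, since for larger costs no agent can obtain positive utility.

In community $k$, consumer $y$ spends a fraction of time $\alpha_k(y)\ge0$, and producer $z$ generates content according to a non-negative measure $\beta_k(dx|z)$. The members of the community are the agents with a non-zero allocation. The utility rates are
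$$U^{(d)}_k(y)=\alpha_k(y)\iint w(x,y,z)\,\beta_k(dx|z)\,\mu(dz),$$
$$U^{(s)}_k(z)=\iint w(x,y,z)\,\beta_k(dx|z)\,\alpha_k(y)\,\mu(dy).$$

The *sizes* of the community are $\bar\alpha_k=\int\alpha_k\,d\mu$ and $\bar\beta_k=\int\beta_k(\mathcal M|z)\,\mu(dz)$. Its *diameter* is that of the set formed by its members and the content types they produce. Its *mean distance* between a consumer and the content it reads is
$$d_k=\frac1{\bar\alpha_k\bar\beta_k}\iiint d(x,y)\,\beta_k(dx|z)\,\mu(dz)\,\alpha_k(y)\,\mu(dy).$$

## 5 Community Structure and Nash Equilibrium

A community structure is a list of measurable allocations $(\alpha_k,\beta_k)_{k=1}^K$ such that, for all $y$ and $z$,
$$\sum_k\alpha_k(y)\le1,\qquad\sum_k\beta_k(\mathcal M|z)\le1.$$
We have normalized the budgets $E_p,E_q$ of [6] and the population mass to 1, which multiplies all utilities by one positive constant. Communities are labelled, and their memberships may overlap or coincide.

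**Definition 1.** A community structure is a *Nash equilibrium* if every consumer $y$ maximizes $\sum_kU_k^{(d)}(y)$ and every producer $z$ maximizes $\sum_kU_k^{(s)}(z)$ within its budget, taking aggregate supply and demand as given. It is *covering* if every consumer and every producer is a member of some community.

## 6 Results

### 6.1 Existence of a Nash Equilibrium

Our main result removes the restrictions to one dimension and to a uniform population.

**Proposition 1.** *Let Assumptions 1–4 hold, and let $0<c<f(0)g(0)$. There are a constant $C_0$ and a sequence $\varepsilon_K\to0$ such that, for every sufficiently large $K$, there is a covering Nash equilibrium with $K$ communities and the following properties.*

*(a) Every community has diameter at most $\varepsilon_K$, and $|K\bar\alpha_k-1|\le\varepsilon_K$, $|K\bar\beta_k-1|\le\varepsilon_K$.*

*(b) Every consumer and every producer uses its whole budget. Its total utility is positive and within $\varepsilon_K/K$ of $\kappa/K$.*

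*(c) In each community it belongs to, a producer makes a single content type.*

*(d) We have*
$$C_0^{-1}K^{-1/n}\le\frac1K\sum_kd_k\le C_0K^{-1/n},$$
*and there are at least $K/C_0$ different measures among the consumer populations $\alpha_k\mu$.*

The proof is in Appendix B. Parts (a)–(c) show that positive utilities and specialized production survive the loss of symmetry, and that equality of sizes survives asymptotically. In part (d), the lower bound is a volume bound, valid for any $K$ communities with these sizes. The equilibrium therefore matches consumers to content with the best possible order of precision.

### 6.2 General Content Spaces

The model of [6] is formulated on an arbitrary metric space. Our second result needs no differentiable structure, at the price of a null set of costs.

**Proposition 2.** *Let Assumptions 1 and 3 hold. For Lebesgue-almost every $c\in(0,f(0)g(0))$ and every $\varepsilon\in(0,1)$, there are infinitely many $K$ for which a covering Nash equilibrium with $K$ communities exists and has the following properties.*

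*(a) Both sizes of every community are at least $(1-\varepsilon)/K$. All but at most $\varepsilon K$ communities have diameter at most $\varepsilon$ and both sizes at most $(1+\varepsilon)/K$.*

*(b) Every consumer and every producer uses its whole budget and has total utility at least $(1-\varepsilon)\kappa/K$.*

The proof is in Appendix C. The proposition applies, for example, to finite metric trees of topics, to simplices of topic mixtures, and to populations with atoms.

### 6.3 Discussion

If community $k$ is concentrated near a point and both of its sizes equal $m_k/K$, the total utility is roughly $\kappa\sum_km_k^2/K^2$. Equal sizes *minimize* this expression, whereas concentration *maximizes* utility for given sizes. This is why we search for a saddle point. We first confine the communities by artificial taxes and subsidies, and then prove that these are exactly zero at the saddle point.

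We do not prove that the communities are disjoint, or that the producers and consumers of a community form the same set. On these two points, and in giving exactly equal sizes, the construction in [6] remains more precise for the uniform circle.

## 7 Conclusions

Covering equilibria in Marbach's model do not depend on the symmetry of the circle. Under Assumptions 1–4 they exist for every cost in $(0,f(0)g(0))$, and under Assumptions 1 and 3 for almost every such cost. We leave open whether the communities can always be chosen disjoint, whether the null set in Proposition 2 can be removed, and what happens when producers and consumers have different distributions. We make no claim about dynamic stability.

## Appendix A. Critical States

In this appendix we use only Assumptions 1 and 3. Fix $K\ge2$, and write $\langle\cdot\rangle$ for the average over $k=1,\dots,K$. The *loss* $\ell=\kappa-w$ is continuous, takes values in $[0,1]$, does not depend on $c$, and vanishes exactly when $x=y=z$.

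A *state* is a list $\sigma=(A_k,B_k)_{k=1}^K$ of non-negative measures $A_k(dy)$ and $B_k(dx,dz)$ such that $\langle A_k\rangle$ and the $z$-marginal of $\langle B_k\rangle$ both equal $\mu$. It represents allocations through
$$A_k=K\alpha_k(y)\,\mu(dy),\qquad B_k=K\beta_k(dx|z)\,\mu(dz).$$
The set $X$ of states is convex, and is compact and metrizable in the weak topology. Since $\mu$ has full support, every $y$ lies in some $\operatorname{supp}A_k$, and every $z$ satisfies $(x,z)\in\operatorname{supp}B_k$ for some $x$ and $k$.

Let $a_k$ and $b_k$ be the masses of $A_k$ and $B_k$, and let $m_k=(a_k+b_k)/2$, so that $\langle m_k\rangle=1$. Define
$$L_k(y)=\int\ell\,dB_k,\qquad L'_k(x,z)=\int\ell\,dA_k,\qquad s_k=\iint\ell\,dA_k\,dB_k,$$
$$u_k=\kappa b_k-L_k,\qquad v_k=\kappa a_k-L'_k,\qquad S=\langle s_k\rangle.$$
Then $u_k/K$ and $v_k/K$ are the utilities per unit of effort in community $k$.

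### A.1 From Critical States to Equilibria

We consider functionals $J_t$ on $X$ that are $C^1$ functions of a real parameter $t$ and of $(a_k,b_k,s_k)_{k=1}^K$. By the chain rule, their directional derivatives have the form
$$DJ_t(\sigma)[\sigma'-\sigma]=\Big\langle\int\tilde u_k\,d(A'_k-A_k)+\int\tilde v_k\,d(B'_k-B_k)\Big\rangle$$
with continuous functions $\tilde u_k(y)$ and $\tilde v_k(x,z)$. This expression is jointly continuous in $(t,\sigma,\sigma')$. We call $\sigma$ *critical* if it is non-positive for all $\sigma'\in X$. Let
$$U(y)=\max_k\tilde u_k(y),\qquad V(z)=\max_{k,x}\tilde v_k(x,z).$$

**Lemma 1.** *At a critical state, $\tilde u_k=U$ on $\operatorname{supp}A_k$ and $\tilde v_k(x,z)=V(z)$ on $\operatorname{supp}B_k$.*

*Suppose also that $\tilde u_k=u_k$ and $\tilde v_k=v_k$ for all $k$, and that $U,V>0$. Then the state represents a covering Nash equilibrium with full use of budgets and with utilities $U/K$ and $V/K$. The allocations of every agent can be confined to the supports of the $A_k$ and $B_k$.*

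*Proof.* Let $\sigma'$ assign each agent to a maximizer in the definition of $U$ or $V$, chosen measurably. Criticality gives
$$\Big\langle\int(U-\tilde u_k)\,dA_k+\int(V-\tilde v_k)\,dB_k\Big\rangle\le0.$$
The integrands are continuous and non-negative, which proves the first claim.

Disintegration gives allocations that, for $\mu$-almost every agent, exhaust the budget and are confined to the supports. Assign each remaining consumer wholly to some $k$ with $y\in\operatorname{supp}A_k$, and each remaining producer wholly to some $(k,x)$ with $(x,z)\in\operatorname{supp}B_k$, again measurably. The state is unchanged. Every agent now spends its entire budget on options whose utility is maximal and positive. ∎

### A.2 A Min-Max Lemma

Let $\Sigma=\{m\in[0,\infty)^K:\langle m_k\rangle=1\}$. Let $\gamma_0:\Sigma\to X$ be continuous, with $a_k=b_k=m_k$ in the state $\gamma_0(m)$. Let $\Gamma$ be the set of continuous maps $\gamma:\Sigma\to X$ that agree with $\gamma_0$ on $\partial\Sigma$, and define
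$$\Lambda(t)=\sup_{\gamma\in\Gamma}\ \min_{m\in\Sigma}J_t(\gamma(m)).$$

**Lemma 2.** *(a) We have $\Lambda(t)\le\max\{J_t(\sigma):m_1=\dots=m_K=1\}$.*

*(b) If $\Lambda$ is differentiable at $t$ and $J_t\circ\gamma_0>\Lambda(t)$ on $\partial\Sigma$, then $J_t$ has a critical state $\sigma$ with $J_t(\sigma)=\Lambda(t)$ and $\partial_tJ_t(\sigma)\ge\Lambda'(t)$.*

*Proof.* (a) For $\gamma\in\Gamma$, composing $\gamma$ with $\sigma\mapsto(m_k)_k$ gives a continuous self-map of $\Sigma$ that fixes $\partial\Sigma$. By Brouwer's theorem it takes the value $(1,\dots,1)$.

(b) Suppose there is no such state. Then each $\sigma$ in the compact set $\{J_t=\Lambda(t)\}$ admits $\sigma'\in X$ and $N\ge0$ with
$$N\,DJ_t(\sigma)[\sigma'-\sigma]>\partial_tJ_t(\sigma)-\Lambda'(t).$$
Indeed, we can take $N=0$ if $\sigma$ is critical, and $N$ large otherwise. The inequality persists on a neighborhood of $\sigma$, which we choose disjoint from $\gamma_0(\partial\Sigma)$.

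A finite subcover and a partition of unity give a continuous field $Y(\sigma)=\sum_i\psi_i(\sigma)N_i(\sigma'_i-\sigma)$ that vanishes on $\gamma_0(\partial\Sigma)$. By compactness there is $\zeta>0$ such that
$$DJ_t[Y]-\partial_tJ_t\ge\zeta-\Lambda'(t)\qquad\text{whenever }|J_t-\Lambda(t)|\le\zeta.$$
For small $\epsilon>0$, the map $T=\mathrm{id}+\epsilon Y$ sends $X$ into $X$. Uniformly in $\sigma$,
$$J_t(T\sigma)=J_{t+\epsilon}(\sigma)+\epsilon\big(DJ_t(\sigma)[Y(\sigma)]-\partial_tJ_t(\sigma)\big)+o(\epsilon).$$

Choose $\gamma\in\Gamma$ with $\min J_{t+\epsilon}\circ\gamma\ge\Lambda(t+\epsilon)-\epsilon^2$. Each $\sigma$ in its image has $J_t(\sigma)\ge\Lambda(t)-O(\epsilon)$. If $J_t(\sigma)\le\Lambda(t)+\zeta$, the last two displays give $J_t(T\sigma)\ge\Lambda(t)+\epsilon\zeta-o(\epsilon)$. Otherwise $J_t(T\sigma)\ge\Lambda(t)+\zeta-O(\epsilon)$. Since $T\circ\gamma\in\Gamma$, this contradicts the definition of $\Lambda(t)$. ∎

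### A.3 The Initial Family

Let $O_1,\dots,O_N$ be open balls of radius $r$ that cover $\mathcal M$, listed with repetitions so that consecutive balls intersect. Such a list exists because $\mathcal M$ is compact and connected. Put
$$\mu_i=\frac{\mathbf 1_{O_i}}{\sum_j\mathbf 1_{O_j}}\,\mu,\qquad\mu_*=\min_i\mu_i(\mathcal M)>0.$$
Divide $[0,1]$ into consecutive intervals of lengths $\mu_i(\mathcal M)$. Choose a Borel map $\Theta$ that sends the $i$-th interval into $O_i$ and carries Lebesgue measure on it to $\mu_i$. Then
$$\operatorname{diam}\Theta(I)\le2r(j+2)\quad\text{for every interval $I$ of length at most }j\mu_*,\ j\in\mathbb N.\tag{1}$$

For $m\in\Sigma$, divide $[0,1]$ into consecutive intervals $I_k$ of lengths $m_k/K$. Let $A_k$ be $K$ times the image under $\Theta$ of Lebesgue measure on $I_k$, and let $B_k$ be the image of $A_k$ under $z\mapsto(z,z)$. This defines a continuous map $\gamma_0$ with $a_k=b_k=m_k$ and $s_k\le m_k^2$.

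## Appendix B. Proof of Proposition 1

We write $P\lesssim Q$ if $P$ is at most $Q$ times a constant that depends only on $\mathcal M,\mu,f,g,c$.

Fix $r_0,c_1>0$ so small that the following hold.

- On $[0,2r_0]$, the functions $f,g$ are positive and $C^2$, with $f'',g''\le-2c_1$.
- The function $d^2$ is smooth on $\{d\le2r_0\}$.
- Every closed ball of radius $r_0$ is geodesically convex. Along unit-speed geodesics in it, the distance to its center is convex, and the square of that distance has second derivative at least 1.

The function $f(r)+c_1r^2$ is concave and non-increasing on $[0,2r_0]$. Hence, on the ball of radius $r_0$ about $x$, the function $f(d(x,\cdot))$ is uniformly strongly concave. The function $g(d(x,\cdot))$ is concave there as well.

The loss is at least $g(0)\big(f(0)-f(d(x,y))\big)$, and at least $f(0)\big(g(0)-g(d(x,z))\big)$. For $r\le2r_0$ we have $f(0)-f(r)\ge r|f'(0)|+c_1r^2$ and $g(0)-g(r)\ge c_1r^2$. By monotonicity and the boundedness of $\mathcal M$, it follows that
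$$d(x,y)^2+d(x,z)^2\lesssim\ell(x,y,z)\quad\text{everywhere.}\tag{2}$$
Where both distances are at most $2r_0$, the function $w$ is Lipschitz, and
$$d(x,y)\,|f'(d(x,y))|+d(x,z)\,|g'(d(x,z))|\lesssim\ell(x,y,z).\tag{3}$$

Let $R_k$ be the diameter of the union of $\operatorname{supp}A_k$ and the two projections of $\operatorname{supp}B_k$. Define the *defect* of community $k$ by
$$D_k=s_k+\tfrac\kappa4(a_k-b_k)^2,\qquad\text{so that}\qquad\kappa a_kb_k-s_k=\kappa m_k^2-D_k.$$

### B.1 A Single Community

We first show that a moderately concentrated community is very concentrated if its members nearly maximize its utility functions.

**Lemma 3.** *There is $\theta\in(0,\kappa/16]$ with the following property. Let $a_k,b_k\in[1/2,2]$ and $s_k\le\theta$. Suppose that, for some $p\in\mathbb R$ and $0<\eta\le\theta$, the functions $u_k$ and $v_k$ are at most $p+\eta$ everywhere, and at least $p-\eta$ on $\operatorname{supp}A_k$ and $\operatorname{supp}B_k$ respectively. Then $R_k\le r_0$, and*
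$$R_k+|\kappa a_k-p|+|\kappa b_k-p|\lesssim\eta^{1/4},\qquad D_k\lesssim\eta^{1/2}.$$

*Proof.* On $\operatorname{supp}A_k$, the function $L_k$ varies by at most $2\eta$ and has mean $s_k/a_k\le2\theta$. So $L_k\le4\theta$ there. Likewise $L'_k\le4\theta$ on $\operatorname{supp}B_k$. Integrating (2) gives
$$d(y,y')^2\lesssim L_k(y)+L_k(y'),\qquad d(x,\operatorname{supp}A_k)^2+d(z,\operatorname{supp}A_k)^2\lesssim L'_k(x,z).\tag{4}$$
Thus $R_k\lesssim\sqrt\theta$, and we fix $\theta$ so that $R_k\le r_0$.

Let $y,y'\in\operatorname{supp}A_k$ have geodesic midpoint $\bar y$. The geodesic stays within $r_0$ of every content type of the community, so $u_k$ is strongly concave along it. Therefore
$$d(y,y')^2\lesssim u_k(\bar y)-\tfrac12\big(u_k(y)+u_k(y')\big)\le2\eta.$$
It follows that $L'_k(y,y)\lesssim\sqrt\eta$ for $y\in\operatorname{supp}A_k$. Since $v_k(y,y)\le p+\eta$, we obtain $\kappa a_k-p\lesssim\sqrt\eta$.

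On $\operatorname{supp}B_k$ we have $0\le L'_k\le\kappa a_k-p+\eta$. Hence $|\kappa a_k-p|$, the values of $L'_k$ on this support, and $s_k$ are all $\lesssim\sqrt\eta$. By (4), $R_k\lesssim\eta^{1/4}$. Then $L_k\lesssim\eta^{1/4}$ on $\operatorname{supp}A_k$, which gives $|\kappa b_k-p|\lesssim\eta^{1/4}$. The bound on $D_k$ follows. ∎

### B.2 A Critical State with Small Taxes

Let $0<\delta\le\theta/4$ be a small constant, to be fixed below independently of $K$. From now on $K$ is large, and $o(1)$ refers to $K\to\infty$. For $t\in[\delta,2\delta]$ define
$$J_t=\Big\langle\kappa m_k^2-D_k+K^6\big(|m_k-1|-t\big)_+^2-K^3\big(D_k-\theta+t\big)_+^2\Big\rangle.$$
We call the last two terms the *reward* and the *penalty*. The functional is non-increasing in $t$.

To construct $\gamma_0$, take the balls of radius $r=K^{-1/n}$ centered at a maximal $r$-separated set. Each has $\mu$-measure comparable to $1/K$, and meets boundedly many others. A walk around a spanning tree of their intersection graph lists each ball boundedly many times, so $\mu_*\gtrsim1/K$. By (1), there is a constant $C_1$ such that every community of $\gamma_0(m)$ with $m_k\le2$ satisfies
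$$D_k=s_k\le\chi_K:=4\big(f(0)-f(C_1K^{-1/n})\big)=o(1).$$
Such a community has no penalty. If $m_k>2$, its reward is at least $K^6m_k^2/16$, while its defect and penalty sum to at most $m_k^2+K^3m_k^4\le(1+K^5)m_k^2$. Therefore
$$J_t(\gamma_0(m))\ge\kappa\langle m_k^2\rangle-\chi_K\ge\kappa-\chi_K.$$
On $\partial\Sigma$ some $m_k$ is zero, which adds at least $K^5/4$ to this bound. Lemma 2(a) now gives
$$\kappa-\chi_K\le\Lambda(t)\le\kappa,\tag{5}$$
so the boundary condition of Lemma 2(b) holds.

As $\Lambda$ is monotone, it is differentiable at some $t\in(\delta,2\delta)$ with $|\Lambda'(t)|\le\chi_K/\delta$. We fix this $t$ and the critical state given by Lemma 2(b). Put
$$\tau_k=K^6\operatorname{sgn}(m_k-1)\big(|m_k-1|-t\big)_+,\qquad\lambda_k=2K^3\big(D_k-\theta+t\big)_+.$$
Differentiating $J_t$ gives
$$\tilde u_k=(1+\lambda_k)u_k+\tau_k-\lambda_k\kappa m_k,\qquad\tilde v_k=(1+\lambda_k)v_k+\tau_k-\lambda_k\kappa m_k,\tag{6}$$
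$$\langle2|\tau_k|+\lambda_k\rangle=-\partial_tJ_t\le\chi_K/\delta=o(1).\tag{7}$$
We will show that every $\tau_k$ and $\lambda_k$ is zero.

By (7), $|\tau_k|,\lambda_k\le K$. Hence $|m_k-1|\le3\delta$ and $D_k\le\theta$ for all $k$, which implies $a_k,b_k\in[1/2,2]$. The rewards $\tau_k^2/K^6$ and the penalties $\lambda_k^2/(4K^3)$ are uniformly $o(1)$. With $Z=\langle(m_k-1)^2\rangle$ and $D=\langle D_k\rangle$, (5) therefore yields
$$S\le D=\kappa Z+o(1),\qquad Z\le9\delta^2.\tag{8}$$

### B.3 All Communities Are Concentrated

Let $E_k=|a_k-1|+|b_k-1|+s_k+|\tau_k|+\lambda_k$ and $E=\langle E_k\rangle$. We have $E>0$, because $A_k\le K\mu$ has no atoms and so $s_k>0$. By (7), (8) and the Cauchy–Schwarz inequality,
$$E\lesssim\sqrt Z+o(1)\lesssim\delta.\tag{9}$$

Call $y$ *typical* if, for some $k$, we have $y\in\operatorname{supp}A_k$ and $E_k+L_k(y)\le\sqrt E$. For small $\delta$, such a $k$ has $\lambda_k\le1$, and Lemma 1 and (6) show that $U(y)=\tilde u_k(y)$ is within $4\sqrt E$ of $\kappa$. By Markov's inequality, the points that are not typical have $\mu$-measure at most
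$$\langle2E_k+s_k\rangle/\sqrt E\le3\sqrt E.$$
So every point is within distance $r_E\lesssim E^{1/(2n)}$ of a typical point.

The functions $u_j$ have a common modulus of continuity $\omega$, independent of $K$ and $\delta$. Given any $y'$, choose a typical $y$ within distance $r_E$, with its index $k$. Then, for every $j$,
$$U(y')\ge\tilde u_k(y')\ge\kappa-4\sqrt E-2\omega(r_E),$$
$$\tilde u_j(y')\le U(y)+(1+\lambda_j)\,\omega(r_E).$$
The same argument applies to producers. There we call $z$ typical if $(x,z)\in\operatorname{supp}B_k$ and $E_k+L'_k(x,z)\le\sqrt E$ for some $k,x$, and we use continuity in $z$ with the content type fixed.

We conclude that there is a positive function $\eta=\eta(E)$, independent of $K$ and $\delta$ and tending to zero with $E$, such that everywhere and for all $j$,
$$U,V\ge\kappa-\eta,\qquad\tilde u_j,\tilde v_j\le\kappa+(1+\lambda_j)\eta.\tag{10}$$
By (9), we can make $\eta$ as small as we wish by the choice of $\delta$.

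Define $p_j$ by $(1+\lambda_j)p_j+\tau_j-\lambda_j\kappa m_j=\kappa$. Then $\tilde u_j-\kappa=(1+\lambda_j)(u_j-p_j)$, and likewise for $v_j$. By Lemma 1 and (10), Lemma 3 applies to every community $j$, with $p=p_j$. For small $\delta$ it gives $D_j<\theta/2\le\theta-t$. Hence $\lambda_j=0$ and $p_j=\kappa-\tau_j$. We obtain, for all $j$,
$$|U-\kappa|,\,|V-\kappa|\le\eta,\qquad R_j+|\kappa(m_j-1)+\tau_j|\lesssim\eta^{1/4},\qquad D_j\lesssim\eta^{1/2}.\tag{11}$$

### B.4 All Communities Have Nearly the Same Size

**Lemma 4.** *At the critical state, $Z\lesssim\sqrt\eta\,S$.*

*Proof.* We first bound the Lipschitz constants of $U$ and $V$. For $y\in\operatorname{supp}A_k$ and $(x,z)\in\operatorname{supp}B_k$, and any $x',y',z'$, Lemma 1 and $\lambda_k=0$ give
$$U(y')-U(y)\ge u_k(y')-u_k(y),\qquad V(z')-V(z)\ge v_k(x',z')-v_k(x,z).\tag{12}$$
Take $x'=x$, with $y'$ close to $y$ and $z'$ close to $z$. Every $y$ and $z$ occurs in such a support, $R_k\le r_0$, and $\mathcal M$ is a geodesic space. Hence $\operatorname{Lip}U\lesssim1$. Since $|g'(r)|\lesssim r$ near zero and $R_k\lesssim\eta^{1/4}$, we also get $\operatorname{Lip}V\lesssim\eta^{1/4}$.

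Let $H=\int(U+V)\,d\mu$ and $h=U+V-H$. Then $|h|\le4\eta$ and $\operatorname{Lip}h\lesssim1$, so $\|h\|_{C^{0,1/2}}\lesssim\sqrt\eta$.

We use the following standard Schauder estimate. If $F\in C^{0,1/2}(\mathcal M)$ has zero volume integral, then $\Delta\varphi=F$ has a solution with $\|\varphi\|_{C^{2,1/2}}\lesssim\|F\|_{C^{0,1/2}}$, and with zero normal derivative on the boundary if there is one. See [1, Ch. 4] for closed manifolds, and [3, §6.7] and [9] for the Neumann problem. For $n=1$ it follows by integration.

Take $F=\rho h$ and $\xi=\nabla\varphi/\rho$. This field is tangent to the boundary, and $\operatorname{Lip}\xi\lesssim\sqrt\eta$. Its flow $\Phi_\epsilon$ preserves $\mathcal M$, and changes distances by a factor between $e^{-\epsilon\operatorname{Lip}\xi}$ and $e^{\epsilon\operatorname{Lip}\xi}$. Apply (12) with $(x',y',z')=(\Phi_\epsilon x,\Phi_\epsilon y,\Phi_\epsilon z)$ and integrate:
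$$\int(h\circ\Phi_\epsilon-h)\,d\mu\ge\Big\langle\iint\big[w(x,\Phi_\epsilon y,z)+w(\Phi_\epsilon x,y,\Phi_\epsilon z)-2w(x,y,z)\big]\,dA_k\,dB_k\Big\rangle.$$

Divide by $\epsilon$ and let $\epsilon\downarrow0$. All difference quotients are bounded. Since $h$ is differentiable almost everywhere, the left side tends to
$$\int\nabla h\cdot\nabla\varphi\,d\mathrm{vol}=-\int h^2\,d\mu.$$
On the right, the triples with $x=y$ form a null set, because $A_k$ has no atoms. At all other triples in the support, $w$ is differentiable; this includes $x=z$, because $g'(0)=0$. The integrand therefore tends to the derivative of $w(\Phi_\epsilon x,\Phi_\epsilon y,\Phi_\epsilon z)$ at $\epsilon=0$. By the bound on distances and (3), the absolute value of this derivative is $\lesssim\sqrt\eta\,\ell(x,y,z)$. Thus
$$\int h^2\,d\mu\lesssim\sqrt\eta\,S.\tag{13}$$

It remains to relate $h$ to the sizes. By Lemma 1,
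$$2\kappa m_k+2\tau_k=\frac1{a_k}\int U\,dA_k+\frac1{b_k}\int V(z)\,dB_k+\frac{s_k}{a_k}+\frac{s_k}{b_k}.$$
By (2) and the bound on $\operatorname{Lip}V$, replacing the second term by $a_k^{-1}\int V\,dA_k$ causes an error $\lesssim\eta^{1/4}\sqrt{s_k}$. By (11), also $s_k\lesssim\eta^{1/4}\sqrt{s_k}$. Squaring, averaging and using (13), we obtain
$$\big\langle(2\kappa m_k+2\tau_k-H)^2\big\rangle\lesssim\int h^2\,d\mu+\sqrt\eta\,S\lesssim\sqrt\eta\,S.$$
The left side is at least the variance of $2\kappa m_k+2\tau_k$ over $k$. This variance is at least $4\kappa^2Z$, because $(m_k-1)\tau_k\ge0$. ∎

### B.5 Completion of the Proof

Fix $\delta$ so small that Appendix B.3 applies and Lemma 4 gives $\kappa Z\le S/2$. Then (8) gives $D\le D/2+o(1)$. So $D$ and $Z$ tend to zero. By (9), so do $E$ and $\eta$.

Since $(m_j-1)\tau_j\ge0$, (11) shows that $m_j\to1$ uniformly in $j$. For large $K$ we thus have $|m_j-1|<t$, and hence $\tau_j=0$, for every $j$. Now $\tilde u_j=u_j$, $\tilde v_j=v_j$ and $U,V>0$. Lemma 1 gives a covering Nash equilibrium, and (11) gives parts (a) and (b).

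For (c), suppose that $(x,z)$ and $(x',z)$ lie in $\operatorname{supp}B_k$, with $x\ne x'$. Both content types maximize
$$g(d(\cdot,z))\int f(d(\cdot,y))\,A_k(dy).$$
Along the geodesic from $x$ to $x'$, both factors are positive and concave, and the second is strictly concave. The product is therefore strictly log-concave, which is a contradiction.

For (d), rewards and penalties now vanish, so (5) gives $D\le\kappa Z+\chi_K$. Hence $S\le D\le2\chi_K$. The function $\phi(r)=f(0)-f(r)$ is convex and strictly increasing on $[0,2r_0]$, with $\phi(0)=0$. Put $C_2=32/g(0)$. Jensen's inequality and convexity give
$$\phi(\langle d_k\rangle)\le\frac{4S}{g(0)}\le C_2\,\phi(C_1K^{-1/n})\le\phi(C_2C_1K^{-1/n}),$$
which proves the upper bound.

Let $n_k$ be the number of indices $j$ with $A_j=A_k$. Since $n_kA_k\le K\mu$, a ball whose radius is a small constant times $(n_k/K)^{1/n}$ contains at most half the mass of $A_k$. So $d_k\gtrsim(n_k/K)^{1/n}$, which proves the lower bound. With the upper bound, it also gives $\langle n_k^{1/n}\rangle\lesssim1$. Thus $n_k\lesssim1$ for at least half of the indices, and the number of different $A_k$ is $\sum_k1/n_k\gtrsim K$. ∎

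## Appendix C. Proof of Proposition 2

A metric space offers no analogue of Lemma 4. We control $S$ instead by using $t=1/\kappa$ as the parameter in Lemma 2.

### C.1 Critical States for Almost Every Cost

Fix an integer $T\ge2$. Choose $r$ such that $\ell\le1/(4T)$ on triples of diameter at most $6r$. Take $\Theta$ and $\mu_*$ as in Appendix A.3, independently of $K$, and put $\delta=\mu_*/(4T)$. For $t\in[1,T]$ define
$$J_t=\big\langle a_kb_k-ts_k+K^6(1-m_k-\delta t)_+^2\big\rangle.$$
This functional is non-increasing in $t$.

In the state $\gamma_0(m)$ we have
$$\langle s_k\mathbf 1_{m_k\le2}\rangle\le\chi_K:=K\iint_{|q-q'|\le2/K}\ell\big(\Theta(q'),\Theta(q),\Theta(q')\big)\,dq\,dq'.$$
We claim that $\chi_K\to0$. By Lusin's theorem, $\Theta$ is uniformly continuous outside a set of arbitrarily small measure $\epsilon$. Pairs with a point in that set contribute at most $8\epsilon$, and the other pairs contribute $o(1)$. This proves the claim.

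Let $K$ be large. If some $m_k\le1-\mu_*/2$, as happens on $\partial\Sigma$, then
$$J_t(\gamma_0(m))\ge K^5\mu_*^2/16-TK>2.$$
Otherwise every $m_k$ is at most $1+K\mu_*/2\le K\mu_*$. Then (1) gives $ts_k\le m_k^2/4\le(m_k-1)^2$ whenever $m_k>2$, and so
$$J_t(\gamma_0(m))\ge\langle m_k^2-(m_k-1)^2\rangle-T\chi_K=1-T\chi_K.$$

By Lemma 2(a), the min-max value $\Lambda_K$ is a non-increasing function from $[1,T]$ to $[1-T\chi_K,1]$. Hence $\int_1^T|\Lambda'_K|\,dt\to0$. By Fatou's lemma, $\liminf_K|\Lambda'_K(t)|=0$ for almost every $t\in(1,T)$. As $T$ ranges over the integers, the corresponding costs $c=f(0)g(0)-1/t$ include almost every point of $(0,f(0)g(0))$.

Fix such a cost, and a sequence of $K$ along which $\Lambda'_K(t)\to0$. Lemma 2(b) gives critical states of $J_t$, and hence of $\kappa J_t$. For the latter functional,
$$\tilde u_k=u_k+\tau_k,\qquad\tilde v_k=v_k+\tau_k,\qquad\tau_k=-\kappa K^6(1-m_k-\delta t)_+\le0.$$
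The bound on $\partial_tJ_t$ shows that $S\to0$ and $\langle|\tau_k|\rangle\to0$. In particular $|\tau_k|\le K$, so $m_k\ge1/2$ and the last term of $J_t$ tends to zero. Since $J_t\to1$, we get $\langle a_kb_k\rangle\to1$.

### C.2 The Limit of the Utilities

Choose $\eta=\eta_K\to0$ with $(S+\langle|\tau_k|\rangle)/\eta\to0$, and let
$$G=\{k:\ s_k<\eta a_kb_k,\ |\tau_k|\le\eta\}.$$
If $\tau_k\ne0$, then $a_kb_k\le m_k^2\le1$. Therefore
$$\langle a_kb_k\mathbf 1_{k\notin G}\rangle\le(S+\langle|\tau_k|\rangle)/\eta\to0.\tag{14}$$

For $k\in G$, choose $p_k\in\mathcal M$ with $L_k(p_k)<\eta b_k$. The loss is bounded away from zero outside any neighborhood of $\{x=y=z\}$, so $B_k/b_k$ concentrates at $(p_k,p_k)$. Since $s_k<\eta a_kb_k$, the measure $A_k/a_k$ then concentrates at $p_k$. Here concentration means that the mean distance to the point tends to zero, uniformly in $k\in G$. Thus, uniformly in $k\in G$ and in $x,y,z$,
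$$u_k(y)=b_k\big(w(p_k,y,p_k)+o(1)\big),\qquad v_k(x,z)=a_k\big(w(x,p_k,z)+o(1)\big).\tag{15}$$

For every $k$, Lemma 1 and $\tau_k\le0$ give
$$U\le\kappa b_k\ \text{ on }\operatorname{supp}A_k,\qquad V\le\kappa a_k\ \text{ on }\operatorname{supp}B_k.\tag{16}$$
So $\int U_+\,d\mu$ and $\int V_+\,d\mu$ are at most $\kappa\langle a_kb_k\rangle$, which is bounded. For $k\in G$, (15) gives $U\ge\kappa b_k/2-\eta$ and $V\ge\kappa a_k/2-\eta$ on a ball of fixed radius about $p_k$. The $\mu$-measure of such balls is bounded below, by compactness and full support. Hence $a_k$ and $b_k$ are uniformly bounded for $k\in G$.

The functions
$$U_G=\max_{k\in G}(\tilde u_k)_+,\qquad V_G=\max_{k\in G,\,x}\big(\tilde v_k(x,\cdot)\big)_+$$
are therefore uniformly bounded and equicontinuous. Along a subsequence they converge uniformly to functions $U^*$ and $V^*$, and the measures $K^{-1}\sum_{k\in G}\delta_{p_k}$ converge weakly to a measure $\nu$ of mass at most 1.

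We have $U_G\le U_+$, with equality on $\operatorname{supp}A_k$ for $k\in G$. That support contains points within $o(1)$ of $p_k$. The same holds for producers. By (15) and equicontinuity,
$$U^*(p_k)=\kappa b_k+o(1),\qquad V^*(p_k)=\kappa a_k+o(1),\qquad k\in G.\tag{17}$$

Let $\psi$ be continuous. In $\int\psi U_G\,d\mu=\langle\int\psi U_G\,dA_k\rangle$, the indices outside $G$ contribute $o(1)$, by (14) and (16). The other indices contribute $\langle\kappa a_kb_k\psi(p_k)\mathbf 1_{k\in G}\rangle+o(1)$. The same calculation applies to $V_G$. Using (17) and passing to the limit gives
$$U^*\mu=V^*\mu=\kappa^{-1}U^*V^*\nu,\qquad\int U^*\,d\mu=\kappa.\tag{18}$$

Since $\mu$ has full support, $U^*=V^*$. On $\operatorname{supp}\nu$, (17) and $m_k\ge1/2$ give $U^*\ge\kappa/2$. Outside $\operatorname{supp}\nu$, (18) gives $U^*=0$. As $U^*$ is continuous and not identically zero, connectedness forces $U^*\ge\kappa/2$ everywhere. Thus $\nu=(\kappa/U^*)\mu$, and
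$$\int\Big(\frac{U^*}\kappa+\frac\kappa{U^*}\Big)\,d\mu=1+\nu(\mathcal M)\le2.$$
The integrand is at least 2, with equality only where $U^*=\kappa$. Hence $U^*=V^*\equiv\kappa$ and $\nu=\mu$. In particular, $|G|/K\to1$.

### C.3 Completion of the Proof

We now have $U,V\ge\kappa-o(1)$ everywhere. Every community has $a_k>0$ or $b_k>0$. By (16), if one of these masses is positive, then the other is at least $1-o(1)$. So both are at least $1-o(1)$, uniformly in $k$. For large $K$ this gives $m_k>1-\delta t$, and hence $\tau_k=0$, for all $k$. Lemma 1 yields a covering Nash equilibrium that satisfies (b) and the lower bounds in (a).

Finally, let $k\in G$. By (17), $a_k,b_k\to1$ uniformly. By (15) and Lemma 1, $w(p_k,y,p_k)\ge\kappa-o(1)$ on $\operatorname{supp}A_k$, and $w(x,p_k,z)\ge\kappa-o(1)$ on $\operatorname{supp}B_k$. All members and content types of community $k$ therefore lie within $o(1)$ of $p_k$. Since $|G|/K\to1$, this proves the rest of (a). ∎
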